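\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Connected sides cuts in planar graphs]{Faster algorithms for the maximum connected sides cut problem in planar graphs of small treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A connected sides cut, or bond, of a connected graph is a cut whose two sides induce connected subgraphs. MAX CS CUT asks for a bond of maximum weight. Chaourar solved it in linear time in series parallel graphs, which are planar and have treewidth at most 2. Given a tree decomposition of width $k$, the best known dependence on $k$ is that of a randomized $4^kn^{O(1)}$ algorithm for unit weights. For planar graphs with such a decomposition, we give a deterministic $4^kk^{O(1)}n$ algorithm for arbitrary real weights, and a randomized $(2+\sqrt2)^kn^{O(1)}$ algorithm for polynomially bounded integer weights. Under the primal pathwidth SETH, we prove that the base $2+\sqrt2$ is optimal for planar graphs and that the base 4 is optimal for general graphs. We deduce the same two running times for longest cycles and minimum weight Hamiltonian cycles in planar graphs.
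\end{abstract}

\maketitle

\section{Introduction}

We use the standard terminology of planar graphs and tree decompositions. Input graphs are connected and have $n$ vertices. They are also simple, since parallel edges can be merged by adding their weights. A given tree decomposition has width $k$ and $O(n)$ nodes. Adding or comparing two real weights takes one step.

Let $G=(V,E)$ be a graph with edge weights $w$. For $\emptyset\ne B\subsetneq V$, the cut $\delta_G(B)$ is a \emph{connected sides cut}, or \emph{bond}, if $G[B]$ and $G[V\setminus B]$ are connected. MAX CS CUT is the problem of finding a bond of maximum weight. Unlike MAX CUT, it is NP-hard in planar graphs \cite{HV}. Chaourar solved it in linear time in series parallel graphs \cite{Ch1}, and in quadratic time in graphs without a $K_5\setminus e$ minor \cite{Ch2}. The second bound was made linear in \cite{CJN,KT}. In fact the problem is linear for every fixed treewidth \cite{ALS,Du}, so the remaining question is the dependence on the width $k$. Duarte et al.\ \cite{Du} gave a dynamic program with dependence $2^{O(k\log k)}$, a deterministic $2^{O(k)}n^{O(1)}$ algorithm using the rank based approach \cite{BCKN}, and a Monte Carlo $4^kn^{O(1)}$ algorithm for unit weights using Cut\&Count \cite{CC}. To our knowledge, 4 is the smallest published base, even for planar graphs.

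We prove the following results.
\begin{itemize}
\item In planar graphs, MAX CS CUT with real weights of any sign is solvable deterministically in time $4^kk^{O(1)}n$ (Theorem \ref{det}). The case $k=2$ gives the result of \cite{Ch1}.
\item In planar graphs with integer weights of absolute value at most $W$, it has a Monte Carlo algorithm with running time $(2+\sqrt2)^k(nW)^{O(1)}$ (Theorem \ref{rand}).
\item A base below $2+\sqrt2$ in planar graphs, or below 4 in general graphs, would refute the primal pathwidth SETH, even for unit weights (Theorem \ref{lower}).
\end{itemize}
The primal pathwidth SETH of Lampis \cite{La} says that, for every $\varepsilon>0$, satisfiability of a CNF formula $\phi$ cannot be decided in time $(2-\varepsilon)^p|\phi|^{O(1)}$, given a path decomposition of width $p$ of its primal graph. We take it to cover randomized algorithms. It is a weaker assumption than SETH. We avoid SETH itself because recent preprints report algorithms that contradict the Exponential Time Hypothesis (see for instance \cite{KPSXZ}).

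By duality, our algorithms also find optimal cycles. With real weights, we obtain a maximum weight cycle and a minimum weight Hamiltonian cycle of any planar graph in time $O(2^{6.366\sqrt n})$. The best earlier weight-independent bounds that we know are $O(2^{7.128\sqrt n})$ \cite{CDDV} and $O(2^{6.570\sqrt n})$ \cite{PBR}, respectively. For small integer weights, smaller exponents are known through fast matrix multiplication. For Hamiltonian cycles in \emph{bipartite} planar graphs, the bound $O(2^{6.366\sqrt n})$ is due to Bj\"orklund, Kaski and Nederlof \cite{BKN}.

Several ideas come from earlier work. In \cite{BKN}, subtours are excluded by a 2-colouring that changes along a cycle according to a Pfaffian orientation. Our parity bits are a device of the same kind, which needs no bipartiteness. The randomized algorithm combines Cut\&Count with Euler's formula, and its three heights are those of the dilute $A_3$ model of statistical physics \cite{WNS}. Triangulating without increasing the width appears in \cite{BR}, and decompositions along closed curves appear in \cite{BMT,DPBF}; we need a linear time version and prove it here. The planar lower bound uses the exclusive-or ladder of Garey, Johnson and Tarjan \cite{GJT}. Its layout follows Cygan, Kratsch and Nederlof \cite{CKN}, who found the base $2+\sqrt2$ for Hamiltonicity on path decompositions of general graphs.

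Section 2 builds the decomposition used by both algorithms, which are given in sections 3 and 4. Section 5 treats cycles, section 6 contains the lower bounds, and section 7 concludes.

\section{Planar graphs split into small discs}

The bonds of a graph are the bonds of its blocks. Tree decompositions of all blocks are obtained in total time $k^{O(1)}n$ by passing to an elimination ordering and restricting it to each block. Bridges are trivial. So in sections 2--4 we assume that $G$ is 2-connected and embedded in the sphere.

A \emph{triangulation} $T$ of $G$ is obtained by dividing each face into triangles with new edges, called \emph{diagonals}. It has $3n-6$ edges, possibly parallel, and no loops. The word \emph{triangle} always means a face of $T$. Every vertex and every edge is assigned to one incident triangle, its \emph{owner}.

A \emph{disc} $D$ is a closed region bounded by a cycle $\partial D$ of $T$, possibly of length 2. An \emph{ear} of $D$ is a path joining two distinct vertices of $\partial D$ and otherwise lying in the interior of $D$. It splits $D$ into two discs. A \emph{disc tree} is obtained by removing the interior of one triangle $\tau_0$ from the sphere, and splitting the remaining disc recursively until only triangles are left. For each disc $D$ that is split, let $\Theta_D$ be the union of $\partial D$ and the chosen ear.

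\begin{lem}\label{discs}
In time $k^{O(1)}n$ one can compute a triangulation $T$ of $G$ and a disc tree in which every $\Theta_D$ has at most $k+1$ vertices, and hence at most $k+2$ edges.
\end{lem}
\begin{proof}
\textbf{The triangulation.} Root the tree decomposition and make it binary by copying bags. Let $\mathrm{top}(v)$ be the highest node whose bag contains $v$, and order the vertices by nonincreasing depth of this node. If $u$ precedes $v$ and they share a bag, then $v$ is in the bag of $\mathrm{top}(u)$. In each face, repeatedly cut off the earliest vertex $u$ of the remaining polygon by joining its two neighbours. Both lie in the bag of $\mathrm{top}(u)$, so consecutive vertices of the polygon always share a bag. Thus we have a tree decomposition of $T$, and each triangle has a known \emph{home} node whose bag contains its vertices. One bucket sort orders all faces. Each vertex has at most $k$ later neighbours, so after preprocessing we can find an edge between two given vertices, if one exists, in time $O(k)$.

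\textbf{The ears.} With each current disc $D$ we keep a node whose bag contains the vertices of $C=\partial D$. Suppose that $D$ is not a triangle. We find an ear and a bag containing both $C$ and the ear, and pass the node of that bag to both children.

If $D$ has a one-edge ear, we use it and keep the node. Otherwise, take an edge $uv$ of $C$ and the triangle $\tau=uvx$ of $D$ at that edge. The vertex $x$ is interior to $D$, since otherwise all edges of $\tau$ would belong to $C$ and $D=\tau$. If $C$ has length 2, use the ear $uxv$ and the home of $\tau$. If $C$ is longer, walk from the current node towards the home of $\tau$, and stop at the last bag $X$ that contains $V(C)$. We claim that $T[X]$ contains an ear.

If $x\in X$, take $uxv$. Otherwise the path to the home of $\tau$ has a next bag $X'$. Let $U$ be the component of $T-X$ containing $x$. It lies inside $D$. All bags meeting $U$ are in the branch containing $X'$, so all neighbours of $U$ outside $U$ belong to $X\cap X'$. Let $R$ be the set of triangles meeting $U$. The edges lying in exactly one member of $R$ form a subgraph of $T[X]$ that is contained in $D$, has only even degrees, and contains $uv$. Hence it has a cycle $C'$ through $uv$. If $C'=C$, then every vertex of $C$ has a neighbour in $U$, so $V(C)\subseteq X'$, contrary to the choice of $X$. Therefore $C'$ has an edge outside $C$. Since $C'$ shares at least two vertices with $C$, it contains an ear.

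\textbf{The running time.} There are $O(n)$ splits. We store the boundary of each current disc, and the current discs on the sides of each boundary edge. This takes time $O(k)$ per split. Call a vertex \emph{reached} once it lies on a boundary. Whenever vertices become reached, scan the edges around each of them once, starting from a boundary edge. Split along every edge that leads to a reached vertex and is not yet on a boundary. The disc to be split is the one following the last boundary edge seen. This finds all one-edge ears in total time $O(kn)$.

A longer ear is found in time $k^{O(1)}$ by a search in the simple graph underlying $T[X]$. Indeed, all edges from a vertex of $C$ to a fixed vertex off $C$ lie on the same side of $C$, and the cyclic order at the first vertex tells which side.

A step of a walk takes time $k^{O(1)}$, using depth-first numbers to choose the direction. It remains to count the walks visiting a fixed bag $X$. Their discs form a laminar family. Each has no one-edge ear, and has at least three boundary vertices, all in $X$. If $D'\subsetneq D$ are two of them, then $\partial D'$ has a vertex interior to $D$. So $D'$ has fewer interior vertices in $X$ than $D$, and a chain has at most $|X|$ members. If the family has $a$ minimal members, put a point inside each and join it to three boundary vertices. The resulting graph is simple, bipartite and planar, so $3a\le2(a+|X|)$. Hence at most $2|X|^2$ walks visit $X$.
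\end{proof}

We shall label the vertices and edges of $T$ from a set of constant size. A labelling is \emph{proper} if each edge satisfies a prescribed condition on its label and the labels of its ends.

\begin{lem}\label{dp}
For each triangle $\tau$, let $F_\tau$ be a given function from the labels of its vertices and edges to a commutative semiring. Suppose that each $\Theta_D$ has at most $S$ proper labellings, which can be listed in time $k^{O(1)}S$. Then the sum of $\prod_\tau F_\tau$ over all proper labellings of $T$ can be computed with $O(Sn)$ semiring operations and $k^{O(1)}Sn$ further steps.
\end{lem}
\begin{proof}
For a labelling $\mu$ of $\partial D$, let $Z_D(\mu)$ be the sum of $\prod_{\tau\subseteq D}F_\tau$ over its proper extensions to $D$. The children $D_1,D_2$ of $D$ meet exactly in the ear, so
\[
Z_D(\mu)=\sum_\lambda Z_{D_1}(\lambda|_{\partial D_1})\,Z_{D_2}(\lambda|_{\partial D_2}),
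\]
where $\lambda$ runs over the proper labellings of $\Theta_D$ extending $\mu$. One pass through these labellings computes the whole table $Z_D$, which we store in a trie. At the root, multiply by $F_{\tau_0}$ and sum.
\end{proof}

Fix $B\subseteq V$. An edge is \emph{cut} if it belongs to $\delta_T(B)$. A triangle has either two cut edges or none, and it is \emph{mixed} in the first case. Suppose that each uncut diagonal chooses one of its two triangles as its \emph{tail}. The \emph{tail rule} requires that a mixed triangle is the tail of no uncut diagonal, and that any other triangle is the tail of at most one.

\begin{lem}\label{tails}
$\delta_G(B)$ is a bond of $G$ if and only if $\delta_T(B)$ is a bond of $T$ and some choice of tails obeys the tail rule.
\end{lem}
\begin{proof}
The triangles in a face of $G$, joined across the diagonals, form a tree. If the boundary of the face has $2r$ cut edges, then the cut diagonals link its mixed triangles into $r$ paths. Contract these paths. If $s$ triangles are not mixed, we get a tree with $r+s$ nodes, whose edges are the $r+s-1$ uncut diagonals. The tail rule implies $r+s-1\le s$, that is, $r\le1$. Conversely, if $r\le1$, root this tree at the contracted path (anywhere if $r=0$), and let each edge choose its end farther from the root. So the rule can be obeyed exactly when every face of $G$ has at most two cut edges on its boundary.

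A bond of $G$ has this property because it is a cycle of the dual graph, and its sides remain connected in $T$. Conversely, if the property holds, then the ends of every uncut diagonal are joined by an uncut path along the boundary of its face. So sides that are connected in $T$ are connected in $G$.
\end{proof}

For $A\subseteq V$, let $\kappa(A)$ be the number of components of $T[A]$. Let $e(A)$ and $f(A)$ count the edges and the triangles with all vertices in $A$, and put $\chi(A)=|A|-e(A)+f(A)$.

\begin{lem}\label{euler}
$\chi(A)=1+\kappa(A)-\kappa(V\setminus A)$.
\end{lem}
\begin{proof}
A triangle with all vertices in $A$ is a face of $T[A]$. Every other triangle meets exactly one component of $T-A$. The triangles meeting one component lie in one face of $T[A]$, and two triangles sharing an edge outside $T[A]$ meet the same component. So $T[A]$ has $f(A)+\kappa(V\setminus A)$ faces. Now apply Euler's formula for a plane graph with $\kappa(A)$ components.
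\end{proof}

\section{Planar MAX CS CUT is linear with base 4}

Orient $T$ so that every vertex has odd outdegree. To do so, orient the edges outside a spanning tree arbitrarily, and then orient the tree edges from the leaves upwards. The root gets the right parity because $3n-6\equiv n\pmod2$.

A labelling now consists of a set $B\subseteq V$ and one bit $b(e)$ for each edge $e$ of $T$. On an uncut diagonal, the bit names the tail. On a cut edge it is used as follows. For a mixed triangle $\tau$, let $\varphi(\tau)$ be the number of cut edges owned by $\tau$ and directed out of $B$, plus 1 if $\tau$ has two vertices in $B$. A mixed triangle $\tau$ with cut edges $e,e'$ is \emph{defective} if
\[
b(e)+b(e')\not\equiv\varphi(\tau)\pmod2.
\]

\medskip\noindent PARITYCUT Algorithm:
\newline Input: A 2-connected plane graph $G$, a tree decomposition of width $k$, real weights $w$.
\newline Output: A bond of maximum weight.
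\newline 1) Compute $T$ and the disc tree of Lemma \ref{discs}.
\newline 2) Orient $T$ with odd outdegrees.
\newline 3) Among the labellings that obey the tail rule and have exactly one defective triangle, find one maximizing $w(\delta_G(B))$.
\newline 4) Return $\delta_G(B)$.
\medskip

For step 3, apply Lemma \ref{dp} to polynomials in $y$ over the $(\max,+)$ semiring, discarding terms of degree at least 2. All labellings are proper. If $\tau$ violates the tail rule, $F_\tau$ is the zero of the semiring. Otherwise it is a monomial, of degree 1 if $\tau$ is defective and 0 if not. Its coefficient is the total weight of the cut edges of $G$ owned by $\tau$. The optimum is the coefficient of $y$ in the result, and tracing back the maxima gives a labelling. Each $\Theta_D$ has at most $2^{k+1}2^{k+2}$ labellings, so the running time is $4^kk^{O(1)}n$.

\begin{thm}\label{det}
For planar graphs given with a tree decomposition of width $k$, MAX CS CUT with arbitrary real weights is solvable deterministically in time $4^kk^{O(1)}n$.
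\end{thm}
\begin{proof}
We show that PARITYCUT is correct. Fix $B$. The tail rule reads only bits of uncut edges, and defects depend only on bits of cut edges. By Lemma \ref{tails}, it is enough to prove that $\delta_T(B)$ is a bond if and only if some choice of bits has exactly one defective triangle.

In the dual of $T$, the cut edges form vertex-disjoint cycles, which we call \emph{walls}. By planar duality each wall is a bond $\delta_T(X)$, and $\delta_T(B)$ is a bond exactly when there is one wall. Consider a wall $\delta_T(X)$. The sets $B$ and $X$ cut the same edges in each of its triangles, and the union of these triangles is connected. After complementing $X$ if necessary, $B$ and $X$ therefore agree on their vertices. Consequently the sum of $\varphi$ over the wall is $d+q$, where $d$ counts the edges directed out of $X$, and $q$ counts the triangles with exactly two vertices in $X$.

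Summing outdegrees over $X$ gives $|X|\equiv e(X)+d\pmod 2$. Counting incidences between edges of $T[X]$ and triangles gives $2e(X)=3f(X)+q$. Since $\chi(X)=1$ by Lemma \ref{euler},
\[
d+q\equiv|X|-e(X)+f(X)\equiv1\pmod2.
\]
On the other hand, the sum of $b(e)+b(e')$ over the triangles of the wall is even, as each edge occurs twice. So every wall contains an odd number of defective triangles, and exactly one defect implies exactly one wall.

Conversely, suppose that there is one wall. Choose the bits one after another around it so that all its triangles except the last are not defective. The last one is then defective.
\end{proof}

\section{Randomization lowers the planar base to $2+\sqrt2$}

Now let the weights be integers of absolute value at most $W$, where $W\ge1$. Give each vertex a \emph{height} $h(v)\in\{-1,0,1\}$ and each edge of $T$ a bit. Let $B$ be the set of vertices of nonzero height, and $L$ the set of edges with bit 1. The labelling is proper if adjacent heights differ by at most 1 and every cut edge has bit 0. Bits of uncut diagonals name tails as before. For integer weights $\rho$ on $V\cup E(T)$, define
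\[
Z=\sum x^{\chi(V\setminus B)}\,y^{w(\delta_G(B))}\,z^{\rho(B\cup L)}\ \in\ (\mathbb Z/4\mathbb Z)[x^{\pm1},y^{\pm1},z],
\]
where the sum is over the proper labellings obeying the tail rule.

\medskip\noindent HEIGHTCUT Algorithm:
\newline Input: A 2-connected plane graph $G$, a tree decomposition of width $k$, integer weights $w$.
\newline Output: A bond, or failure.
\newline 1) Compute $T$ and the disc tree of Lemma \ref{discs}.
\newline 2) Choose the values of $\rho$ independently and uniformly in $\{1,\dots,8n\}$.
\newline 3) Compute $Z$. Take the largest $a$, and then the smallest $c$, such that $xy^az^c$ has a nonzero coefficient. Fail if there is none.
\newline 4) For each vertex $v$, recompute this coefficient under the restriction $h(v)=0$. Let $B^*$ be the set of vertices for which it vanishes.
\newline 5) Return $\delta_G(B^*)$ if it is a bond, and fail otherwise.
\medskip

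Each exponent in $Z$ is a sum of contributions of vertices, edges and triangles. Charging the first two kinds to their owners puts $Z$ in the form of Lemma \ref{dp}. A ring operation takes time $(nW)^{O(1)}$. For given heights of its ends, the number of bits allowed on an edge is the corresponding entry of
\[
M=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},
\]
whose eigenvalues are $2$ and $2\pm\sqrt2$. The graph $\Theta_D$ is connected and has exactly two vertices of odd degree. So it has an Euler trail, of length $\ell\le k+2$. Reading the labels along this trail shows that $\Theta_D$ has at most
\[
\mathbf1^{\mathsf T}M^\ell\mathbf1\le3(2+\sqrt2)^{k+2}
\]
proper labellings. They can be listed by backtracking, since every consistent partial assignment of heights extends by zeros. The running time is thus $(2+\sqrt2)^k(nW)^{O(1)}$.

\begin{thm}\label{rand}
For planar graphs given with a tree decomposition of width $k$ and integer weights of absolute value at most $W$, a bond of maximum weight can be found with probability at least $1/2$ in time $(2+\sqrt2)^k(nW)^{O(1)}$.
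\end{thm}
\begin{proof}
Fix a pair $(B,L)$ occurring in $Z$. The sign of $h$ is constant on each component of $T[B]$ and is otherwise free. So the pair is counted $2^{\kappa(B)}$ times. By Lemma \ref{euler}, its exponent of $x$ is 1 exactly when $\kappa(B)=\kappa(V\setminus B)$. This common value is positive. If it is at least 2, the contribution vanishes modulo 4. If it is 1, then $\delta_T(B)$ is a bond, and we call the pair \emph{good}. Thus the coefficient of $xy^az^c$ is twice the number of good pairs with $w(\delta_G(B))=a$ and $\rho(B\cup L)=c$. By Lemma \ref{tails}, the sets $B$ in good pairs are precisely the sides of the bonds of $G$.

The isolation lemma \cite{MVV} says that a nonempty family of subsets of an $N$-element set has a unique lightest member with probability at least $1-N/N'$, when element weights are independent and uniform in $\{1,\dots,N'\}$. Apply it to the sets $B\cup L$ of the good pairs with maximum cut weight. Here $N=4n-6$, so there is a unique lightest pair with probability at least $1/2$. In that event step 3 selects its exponents, and step 4 recovers its set $B$.

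If $G$ has several blocks, we return the heaviest bond found in any of them. Only the run on one block containing an optimum has to succeed.
\end{proof}

\section{Duality preserves both running times}

The width bound in the next lemma is known (see \cite{BMT}). The disc tree gives it in linear time.

\begin{lem}\label{dual}
From a 2-connected simple plane graph $G$ with a tree decomposition of width $k$, a tree decomposition of the dual $G^*$ of width at most $k+1$ can be computed in time $k^{O(1)}n$.
\end{lem}
\begin{proof}
Subdivide every edge of $G^*$ once. For an edge $e$ of $T$, let $\bar e$ be the vertex subdividing its dual if $e\in E(G)$, and the face of $G$ containing $e$ otherwise. Attach $\tau_0$ as a leaf to the root of the disc tree. Give each split disc $D$ the bag $\{\bar e:e\in\Theta_D\}$. Give each triangle the bag consisting of its face of $G$ and the elements $\bar e$ for its three edges. As $k\ge2$, all bags have size at most $k+2$. The bags of the triangles cover all edges.

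An edge $e$ lies on the boundary of a disc exactly when one of its triangles is inside and the other outside. Hence $e\in\Theta_D$ exactly when $D$ is on the tree path between these two triangles. The triangles of a face of $G$ are connected across diagonals, so the bags containing any given vertex form a subtree. Finally, contract each subdividing vertex into a neighbour.
\end{proof}

\begin{cor}
Under the respective assumptions of Theorems \ref{det} and \ref{rand}, the same bounds hold for finding a maximum weight cycle or a minimum weight Hamiltonian cycle, when one exists. With real weights and no decomposition given, these two problems and MAX CS CUT are solvable deterministically in planar graphs in time $O(2^{6.366\sqrt n})$.
\end{cor}
\begin{proof}
The cycles of a block are the bonds of its dual, so Lemma \ref{dual} applies. For Hamiltonian cycles, use the weights $N-w(e)$ with $N=1+2\sum_e|w(e)|$. Finally, every planar graph has a tree decomposition of width at most $\frac32\sqrt{4.5n}<3.182\sqrt n$, computable in polynomial time \cite{FT} (see also \cite[Proposition 1.10]{CC}).
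\end{proof}

\section{Smaller bases would refute the primal pathwidth SETH}

\begin{thm}\label{lower}
Suppose that, for some $\varepsilon>0$, MAX CS CUT with unit weights and a given tree decomposition of width $k$ is solvable
\begin{enumerate}
\item[(a)] in time $(2+\sqrt2-\varepsilon)^kn^{O(1)}$ in simple planar graphs, or
\item[(b)] in time $(4-\varepsilon)^kn^{O(1)}$ in all simple graphs.
\end{enumerate}
Then, for some $\varepsilon'>0$, satisfiability of a CNF formula $\phi$ with a given primal path decomposition of width $p$ is decidable in time $(2-\varepsilon')^p|\phi|^{O(1)}$. Both reductions are deterministic.
\end{thm}

For (a) we work with cycles and dualize at the end. We first show that every reasonable local behaviour of a cycle can be enforced in the plane.

A \emph{gadget} is a loopless multigraph drawn without crossings in a closed disc. It meets the boundary only in some vertices, called \emph{terminals}. Some of its other vertices are \emph{marked}. A \emph{routing} is a union of vertex-disjoint paths that contains all marked vertices, where each path joins two distinct terminals and may pass through others. Its \emph{pattern} records the degree of each terminal and the matching that the paths induce on the terminals of degree 1. By a \emph{forced edge} we mean an edge subdivided by a marked vertex, so that every routing uses it.

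\begin{lem}\label{xor}
Let $e,f$ be distinct edges of a gadget $K$. There are a gadget $K'$ with the same terminals, an injection $g\mapsto g'$ from $E(K)$ to $E(K')$, and a pattern-preserving surjection $R'\mapsto R$ from the routings of $K'$ onto the routings of $K$ using exactly one of $e,f$, such that $g'\in R'$ if and only if $g\in R$.
\end{lem}
\begin{proof}
Take an arc in the open disc from $e$ to $f$ that avoids the vertices and has as few crossings as possible. It crosses neither $e$ nor $f$, and any other edge at most once. Whenever we subdivide an edge $g$, we let $g'$ be one of its end segments.

\textbf{Case 1: nothing is crossed.} Insert vertices $a_1,\dots,a_4$ in $e$ and $b_1,\dots,b_4$ in $f$, and draw four forced \emph{rungs} $a_ib_i$ along the arc. Each $a_i$ uses exactly one edge besides its rung. So the end of this ladder at $e$ has two possible states. It is \emph{active} if rungs 1 and 4 are joined to the ends of $e$, and rungs 2 and 3 to each other. It is \emph{passive} if rung 1 is joined to rung 2, and rung 3 to rung 4. The same holds at $f$. Two ends in the same state close a cycle. If the states differ, all four rungs lie on one path that replaces the edge at the active end. This gives the required correspondence.

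\textbf{Case 2: only one edge is crossed, and it is forced.} Replace it by a forced edge, two parallel edges $d_1,d_2$, and another forced edge, in series, with $d_1$ facing $e$. Exactly one of $d_1,d_2$ is used. Apply Case 1 to $e,d_1$ and to $d_2,f$.

\textbf{Case 3: the general case.} Draw the four rungs as in Case 1. At each crossed edge $g$, turn the crossing on rung $i$ into a marked vertex $m_i$. Insert on that rung a vertex $p_i$ just before $m_i$ (on the side of $e$) and a vertex $q_i$ just after it. Delete the segments $m_1m_2$ and $m_3m_4$ of $g$, and add the edges $p_1p_2$, $p_3p_4$, $q_1q_2$, $q_3q_4$. All rung segments are forced except the edges $p_im_i$ and $m_iq_i$.

Each $p_i$ and $q_i$ uses exactly one edge besides its forced edge. So a routing uses either $p_1p_2$ or both $p_1m_1$ and $p_2m_2$, and likewise for the three other added edges. Since $m_1$ is marked, at most one of $p_1p_2,q_1q_2$ is used. The remaining segments of $g$ at $m_1$ and $m_2$ are used exactly when one of these two edges is. The same holds for rungs 3 and 4. As $m_2m_3$ is common to both halves, the three remaining segments of $g$ are used together or not at all.

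We also require that exactly one of $p_1p_2$ and $p_3m_3$ is used. This is an instance of Case 2, with an arc crossing only the forced edge that ends at $p_2$. Now $p_1p_2$ is used if and only if $p_3p_4$ is. Exactly three states remain at $g$. In the first, $g$ is unused and the rungs pass straight through. In the other two, $g$ is used and presents an active end to one side and a passive end to the other.

If $u$ of the crossed edges are used, they divide the rungs into $u+1$ ladders. As in Case 1, each ladder has exactly one active end, and lies on a path replacing the edge at that end. The crossed edges supply $u$ active ends, so exactly one of $e,f$ is active. Conversely, a routing of $K$ that uses $e$ and not $f$ is lifted by making every used crossed edge active towards $f$. The other case is symmetric.
\end{proof}

\begin{lem}\label{universal}
Fix terminals on a circle. Let $\mathcal P$ be a nonempty set of patterns on them, each having a nonempty noncrossing matching. Then $\mathcal P$ is the set of patterns of the routings of some gadget.
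\end{lem}
\begin{proof}
Each $P\in\mathcal P$ can be drawn with disjoint arcs. Draw its matching first. Then, for each terminal of degree 2 in turn, pull an arc bordering its region over to it. Deform each drawing so that it contains a fixed interior segment $e_0$, and so that different drawings otherwise meet in finitely many points. Their union is a plane multigraph $K$ in which each drawing is a set of edges.

Replace $e_0$ by a chain in which forced edges alternate with bundles of parallel edges, beginning and ending with a forced edge. A routing uses exactly one edge of each bundle, and these choices are free. Lemma \ref{xor} lets us require that exactly one of two edges is used. It also lets us require that two edges are used together or not at all, by opposing both to the same edge of a two-edge bundle reserved for this purpose.

Take one bundle with an edge $c_P$ for each $P\in\mathcal P$. For each edge $e\ne e_0$ of $K$, take a bundle with an edge $\hat e$ and an edge $e_P$ for each $P$ whose drawing contains $e$. Require that $e_P$ is used exactly when $c_P$ is, and that exactly one of $e,\hat e$ is used. If $c_P$ is used, these requirements say that the used edges of $K$ are precisely the drawing of $P$. They can be met for every $P$.
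\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\textbf{Removing weights.} It suffices to construct connected loopless multigraphs with polynomially bounded positive integer weights, and a threshold greater than 2. Indeed, replace each edge $e$ by $w(e)$ paths of length 2. This gives a simple graph, preserves planarity, and does not increase a width that is at least 2. If one side of a bond of the new graph has no old vertex, it is a single vertex and the bond has size 2. In every other bond, each new vertex lies on the side of one of its neighbours. Such a bond induces a bond of the old graph whose weight equals its size, and every old bond arises in this way.

\textbf{Preparing the formula.} Every clause is contained in a bag. Choose such bags and list them in path order as $X_1,\dots,X_m$, with corresponding clauses $C_1,\dots,C_m$. Each variable occupies an interval of this list. Colouring these intervals assigns the variables to $p+1$ \emph{registers}, with distinct registers for the variables of each bag. For a constant $\beta$ to be chosen, divide the registers into $g\le p/\beta+2$ groups of size $\beta$. By adding unused registers and repeating a clause, we may assume $g,m\ge2$. The formula is satisfiable if and only if there are vectors $\alpha_{i,j}\in\{0,1\}^\beta$, for $1\le i\le g$ and $1\le j\le m$, such that:
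\begin{enumerate}
\item[(S1)] for $j>1$, the vectors $\alpha_{i,j-1}$ and $\alpha_{i,j}$ agree in every register of group $i$ that holds the same variable in $X_{j-1}$ and $X_j$;
\item[(S2)] for each $j$, some $\alpha_{i,j}$ makes a literal of $C_j$ true.
\end{enumerate}

\textbf{Construction for (a).} Fix a large constant $t$. Take a word in $\{0,1,2\}^t$ with an even number of ones, and pair its first one with its second, its third with its fourth, and so on. A \emph{code} is such a word with each pair declared \emph{open} or \emph{closed}. Its \emph{complement} exchanges 0 with 2 and open with closed. The number of codes is
\[
\sum_r\binom t{2r}2^{t-2r}2^r=\frac{(2+\sqrt2)^t+(2-\sqrt2)^t}2.
\]
So, with $\beta=\lfloor t\log_2(2+\sqrt2)\rfloor-1$, we can give distinct codes to the vectors of $\{0,1\}^\beta$.

Draw an array of square cells with $g$ rows and $m$ columns. Put $t$ terminals on each vertical side shared by two cells. Number the horizontal sides of column $j$ by $i=0,\dots,g$ from the top. In the interior of side $i$ put a left terminal $\ell_{i,j}$ and a right terminal $r_{i,j}$. If $0<i<g$, put a \emph{signal} terminal between them.

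Consider a vertical side of a cell. Let $u,u'$ be the top and bottom left terminals of the cell if it is the left side, and the right terminals otherwise. Take a code with open pairs $(x_1,y_1),\dots,(x_s,y_s)$ from top to bottom. A pattern \emph{displays} this code on the side if the $t$ terminals have the degrees given by the word, each closed pair is matched, and the matching contains
\[
ux_1,\quad y_1x_2,\quad\dots,\quad y_su'.
\]
For $s=0$ this list means $uu'$. On the outer sides of the first and last columns we only require the pair $uu'$, whatever the code.

The patterns allowed in cell $(i,j)$ are obtained as follows. Choose vectors $\alpha^-,\alpha$ that satisfy (S1) in the roles of $\alpha_{i,j-1},\alpha_{i,j}$. Display the complement of the code of $\alpha^-$ on the left, and the code of $\alpha$ on the right. Give each signal of the cell degree 0 or 2. If $\alpha$ makes no literal of $C_j$ true, at least one signal must have degree 2. All these matchings are nonempty and noncrossing, so Lemma \ref{universal} gives a gadget for the cell. For fixed $t$, only finitely many different gadgets are needed.

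Add the edges $\ell_{g,j}r_{g,j}$ below the array, the edges $r_{0,j}\ell_{0,j+1}$ above it, and the edge $\ell_{0,1}r_{0,m}$ above those. Mark all terminals. Call the resulting plane graph $H$. We claim that $\phi$ is satisfiable if and only if $H$ has a cycle through all marked vertices.

\textbf{Correctness for (a).} Suppose that (S1) and (S2) hold, and use the corresponding codes. In each column choose a cell satisfying the clause. Let the cells above it cover their lower signals, and the cells below it their upper signals. Every open pair is closed in the neighbouring cell, and conversely. So the paths of the routings join into paths from $\ell_{0,j}$ to $\ell_{g,j}$ and from $r_{0,j}$ to $r_{g,j}$, for each $j$. These cover all marked vertices, and the added edges join them into one cycle.

Conversely, let $Q$ be a cycle through all marked vertices. It is not contained in one cell, so it induces a routing in each cell. Two cells sharing a vertical side display complementary words there, because every terminal has degree 2 in $Q$. In particular they have the same pairs. A pair closed in both cells would give a cycle properly contained in $Q$, which is impossible. Suppose that some pair between columns $j$ and $j+1$ is open in both cells, and let $(x,y)$ be the highest one. Follow $Q$ downwards from $r_{0,j}$ and from $\ell_{0,j+1}$. Every higher open pair is closed by the neighbouring cell, so both walks reach $x$. With the edge $r_{0,j}\ell_{0,j+1}$ they form a cycle missing $y$, which is again impossible. The displayed codes are therefore complementary, and this gives (S1). A column has $g$ cells and $g-1$ signals, so some cell covers no signal. This gives (S2).

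\textbf{Width and weights for (a).} Order the cells column by column, from top to bottom. The bag of a cell in column $j$ contains its own vertices, the terminals shared by an earlier and a later cell, and those of $\ell_{0,1},r_{0,j-1},r_{0,j}$ that exist. This is a path decomposition of width $gt+O(1)$, where the constant depends on $t$.

Subdivide the edges to make $H$ simple, which keeps a tree decomposition of this width. Restrict it to a block containing the set $F$ of marked vertices; if there is none, $\phi$ is unsatisfiable. Let $N$ exceed the number of edges, and give each edge the weight 1 plus $N$ times its number of marked ends. A cycle has weight at least $2N|F|$ exactly when it contains $F$. Lemma \ref{dual} turns this into a planar instance of MAX CS CUT of width $pt/\beta+O(1)$. For large $t$ we have $(2+\sqrt2-\varepsilon)^{t/\beta}<2$, which proves (a).

\textbf{Proof of (b).} We build a graph with a set $F$ of \emph{heavy} edges and ask for a bond containing $F$. Give heavy edges a weight $N$ exceeding the number of edges, and the other edges weight 1. The question is then whether some bond has weight at least $N|F|$.

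Start with a heavy edge $o_0o_1$. In a cut containing it, a vertex has value $b$ if it lies with $o_b$. We use three kinds of pieces.
\begin{itemize}
\item A \emph{variable} consists of two literal vertices joined by a heavy edge. Both are joined to $o_0$ and $o_1$ by ordinary edges.
\item A \emph{clause} is a vertex with a heavy edge to $o_0$ and ordinary edges to its literals.
\item A \emph{wire} from variables $(x,z)$ to variables $(x',z')$ is a vertex with heavy edges to $x$ and $x'$, and ordinary edges to $z$ and $\neg z'$.
\end{itemize}
Every literal is adjacent to the vertex $o_b$ of its own side. So a cut containing $F$ is a bond exactly when every clause and wire vertex has a neighbour on its own side. For a clause, this says that it is satisfied. For a wire, together with its heavy edges, it says that $x'=x$ and $x'\oplus z'\le x\oplus z$.

Let $t$ be even. A code is now a pair $(x,z)\in\{0,1\}^t\times\{0,1\}^t$ such that $x\oplus z$ has exactly $t/2$ ones. Two codes joined coordinatewise by $t$ wires satisfy the wire conditions if and only if they are equal. There are at least $4^t/(t+1)$ codes, so we can encode $\{0,1\}^\beta$ with $\beta=\lfloor2t-\log_2(t+1)\rfloor$.

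Cell $(i,j)$ has $2t$ input variables, $2t$ output variables, and two flag variables $\sigma_{i-1,j},\sigma_{i,j}$ shared with its vertical neighbours. A constant number of clauses express two conditions. First, its input and output are codes of vectors $\alpha^-,\alpha$ satisfying (S1). Second, $\sigma_{i,j}=1$ only if $\sigma_{i-1,j}=1$ or $\alpha$ makes a literal of $C_j$ true. Unit clauses impose $\sigma_{0,j}=0$ and $\sigma_{g,j}=1$. Join the output of cell $(i,j)$ to the input of cell $(i,j+1)$ by $t$ wires. A bond containing $F$ exists exactly when (S1) and (S2) can be satisfied.

Sweep the cells in the same order as before. The bag of a cell contains $o_0,o_1$, its own vertices and wires, and the wires between earlier and later cells. The width is $gt+O(1)=pt/\beta+O(1)$, and $(4-\varepsilon)^{t/\beta}<2$ for large $t$.
\end{proof}

\section{Conclusion}

In planar graphs with a given tree decomposition, MAX CS CUT can be solved with base 4 deterministically, in linear time and for arbitrary weights. With randomization and polynomially bounded integer weights, the base drops to $2+\sqrt2$. Under the primal pathwidth SETH, the optimal randomized base for unit weights is therefore $2+\sqrt2$ in planar graphs and, together with the algorithm of \cite{Du}, 4 in general graphs. We do not know whether the deterministic planar base 4 is optimal, or whether our two algorithms extend to every fixed surface.

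\end{document}
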